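# FLUCTUATIONS OF A MULTI PARAMETER PROXIMAL POINT ALGORITHM AND THE DIMENSION OF THE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** O. A. Boikanyo and G. Moroşanu (2012) proved strong convergence of the algorithm $v_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nv_n+\gamma_nTv_n)$, where $T$ is a nonexpansive map fixing the zeros of a maximal monotone operator. We show that their theorem cannot be improved to a uniform bound on the number of fluctuations, and that the extent of the failure depends on the dimension. Assume their control conditions, and assume that $t_n=\gamma_n/\alpha_n$ and $\beta_n/\gamma_n$ increase to infinity at comparable logarithmic rates. For normalized data and fixed $\varepsilon\le 1/3$, the worst case number of $\varepsilon$-fluctuations in $N$ exact steps is of order $t_N^{1/4}$ in the plane and is $t_N^{1/4+o(1)}$ in dimension three. It is at least of order $t_N^{4/15}$ in dimension four, and of order $t_N^{1/2}$ in infinite dimension. The upper and lower growth exponents are below $1/2$ in each finite dimension and tend to $1/2$ as the dimension grows. For the same parameters, we construct a single planar problem whose iterates have infinite $p$-variation for every finite $p\ge1$.

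2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Maximal monotone operator, proximal point algorithm, fluctuations, lower bounds, Heisenberg group.

## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$. A map $T:H\to H$ is nonexpansive if its Lipschitz constant is at most one, and a contraction if this constant is less than one. Its fixed point set is denoted by $F(T)$. An operator $A:D(A)\subset H\to2^H$ is monotone if
$$\langle x-x',y-y'\rangle\ge0\quad\text{whenever } y\in Ax,\ y'\in Ax',$$
and maximal monotone if it also has no proper monotone extension. In that case the resolvents $J_\beta=(I+\beta A)^{-1}$, $\beta>0$, are nonexpansive maps on $H$. We are concerned with the approximation of points of $F:=A^{-1}(0)$, and we write $P_F$ for the projection onto $F$.

The proximal point algorithm $x_{n+1}=J_{\beta_n}x_n$ converges weakly when $F\ne\emptyset$ and $\liminf\beta_n>0$ [18], but it need not converge strongly [11]. A standard remedy is to pull the iterates toward an anchor $u$, as in the regularization method of Xu [22] and the multi parameter scheme of Yao and Noor [23]. The conditions for the latter were weakened by Boikanyo and Moroşanu [5], and again by Wang and Cui [20]. The regularization method was generalized in [4] to
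$$v_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nv_n+\gamma_nTv_n),\qquad n\ge1, \tag{1}$$
where $T$ is nonexpansive and $\emptyset\ne F\subset F(T)$. Xu's method is the case $T=I$. We consider exact iterates, and we take $\alpha_n,\beta_n,\gamma_n>0$, $\lambda_n\ge0$ and $\alpha_n+\lambda_n+\gamma_n=1$. The indices of $\alpha_n,\lambda_n,\gamma_n$ are shifted by one relative to [5]. Put
$$\sigma_n=\frac{\alpha_n}{\beta_n},\qquad \tau_n=\frac{\gamma_n}{\beta_n},\qquad t_n=\frac{\gamma_n}{\alpha_n}.$$
In this notation, [5, Theorem 9] states that $v_n\to P_Fu$ strongly under the conditions
$$(C0)\quad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \liminf_n\beta_n>0,$$
$$(C3)\quad \frac{\sigma_n}{\sigma_{n+1}}-1=o(\alpha_n),\qquad\qquad (C4)\quad t_{n+1}\Big(\frac{\tau_n}{\tau_{n+1}}-1\Big)=o(\alpha_n).$$

Results of this kind have no rate of convergence valid for all operators, so quantitative work has turned to weaker information. Rates of metastability were obtained by Dinis and Pinto [7, 8] for the Yao–Noor scheme, and by Kohlenbach and Pinto [15] for viscosity methods. A stronger type of information is a bound on fluctuations; see [3, 16]. A sequence $(v_n)$ has $m$ *$\varepsilon$-fluctuations* in $[1,N]$ if there are indices
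$$1\le k_1<l_1\le k_2<l_2\le\dots\le k_m<l_m\le N\quad\text{with}\quad\|v_{k_i}-v_{l_i}\|\ge\varepsilon .$$

Bounds independent of $N$ hold in several neighboring situations. One is (1) with $T=I$ and decreasing $(\sigma_n)$, by an argument of Halpern [12] that was made quantitative by Kohlenbach [14]; see Remark 14. Such bounds also follow from quasi-orthogonality of nested Galerkin approximations for a strongly monotone Lipschitz operator [9]. In finite dimension, bounded proximal sequences of a convex function even have finite length [6]. This raises a question: can the conclusion of [5, Theorem 9] be strengthened in the same way, and if not, how many fluctuations are possible?

We study this question under the following regularity condition.

$(C5)$ The sequence $(\tau_n)$ decreases strictly to $0$, and for some $K\ge1$ and all $n$,
$$\Big(\frac{\tau_n}{\tau_{n+1}}\Big)^{1/K}\le\frac{t_{n+1}}{t_n}\le\Big(\frac{\tau_n}{\tau_{n+1}}\Big)^{K}.$$

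Under (C5), $t_n$ increases to $\infty$ and $\sigma_n$ decreases to $0$, so none of the three ratios oscillates. All four conditions hold for $\alpha_n=\frac12n^{-2/5}$, $\gamma_n=\frac12$ and $\beta_n=n$. This choice of $\beta_n$ is the one that motivated [5].

Call the data $(A,T,u,v_1)$ *admissible* if $A$ is maximal monotone, $T$ is nonexpansive, $\emptyset\ne F\subset F(T)$, and both $u$ and $v_1$ lie within distance one of $P_Fu$. Let $\Phi_d(\varepsilon,N)$ be the largest number of $\varepsilon$-fluctuations of (1) in $[1,N]$ over all admissible data in dimension $d$.

Our lower bounds concern a more drastic behavior, in which the iterates almost reach the solution and then almost return to their starting point. Let $R_d(\varepsilon,N)$ be the largest $m$ for which there are admissible data in dimension $d$, with $v_1=u$ and $\|u-P_Fu\|=1$, and indices $k_1<l_1<\dots<k_m<l_m\le N$ such that
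$$\|v_{k_i}-P_Fu\|\le\varepsilon,\qquad\|v_{l_i}-u\|\le\varepsilon .$$
For $\varepsilon\le1/3$ we have $R_d\le\Phi_d$. Under (C0) and (C3)–(C5), and for fixed $\varepsilon\in(0,1/3]$, Theorems 10 and 11 give the following orders of growth for both quantities.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $2$ | $t_N^{1/4}$ | $t_N^{1/4}$ |
| $3$ | $t_N^{1/4}$ | $t_N^{1/4+o(1)}$ |
| $4$ | $t_N^{4/15}$ | $t_N^{3/8}$ |
| $2\le d<\infty$ | $t_N^{1/2-O(d^{-1/3}\log d)}$ | $t_N^{1/2-1/(2d)}$ |
| $\infty$ | $t_N^{1/2}$ | $t_N^{1/2}$ |

Thus a third dimension does not change the exponent, while a fourth does. The reason is that $I-T$ must act almost like a skew-symmetric linear map along a rapidly oscillating trajectory, and such a map has even rank. We know of no published fluctuation estimates for (1) with a general $T$.

Our examples come from ordered configurations in the Heisenberg group. In dimension four we borrow the idea of repeatedly replacing a vertical segment by a helix from the study of vertical curves in that group, by Kozhevnikov [17] and by Antonelli and Young [2]. In high dimension we start from a skew-symmetric version of the known representation of $q$ thresholds with margin of order $1/\log q$ in dimension $O(\log^3q)$; see [1, 10]. The required versions of both constructions are proved below.

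## 2. Preliminaries

Conditions (C0) and (C3)–(C5) are assumed from now on. Given admissible data, we translate the origin so that $P_Fu=0$. Then $0\in A0$, $T0=0$ and $\|u\|,\|v_1\|\le1$. We write
$$L=2^{K+1},\qquad \theta_{kl}=\frac{\tau_k}{\tau_l}-1\quad(k\le l).$$

As in [5], let $z_n$ be the unique fixed point of the $(1-\alpha_n)$-Lipschitz map $x\mapsto J_{\beta_n}(\alpha_nu+\lambda_nx+\gamma_nTx)$. With $b_n=z_n-Tz_n$, this point is characterized by
$$a_n:=\sigma_n(u-z_n)-\tau_nb_n\in Az_n. \tag{2}$$

**Lemma 1.** *The points $z_n$ lie in the closed ball with diameter $[0,u]$, and*
$$\tfrac12\|b_n\|^2\le\langle b_n,z_n\rangle\le\frac1{4t_n}. \tag{3}$$
*For $k<l$ and $y=z_l-z_k$, we have $\langle b_l-b_k,y\rangle\ge0$ and*
$$\|y\|^2+t_l\langle b_l-b_k,y\rangle\le t_l\theta_{kl}\langle b_k,y\rangle+\Big(\frac{\sigma_k}{\sigma_l}-1\Big)\langle z_k-u,y\rangle. \tag{4}$$

*Proof.* The first inequality in (3) is equivalent to $\|Tz_n\|\le\|z_n\|$. Since $\langle a_n,z_n\rangle\ge0$,
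$$t_n\langle b_n,z_n\rangle\le\langle u-z_n,z_n\rangle=\tfrac14\|u\|^2-\|z_n-\tfrac12u\|^2 .$$
This gives the rest of (3) and the location of $z_n$. Monotonicity of $I-T$ gives $\langle b_l-b_k,y\rangle\ge0$. Finally,
$$a_l-a_k=-\sigma_ly+(\sigma_k-\sigma_l)(z_k-u)-\tau_l(b_l-b_k)+(\tau_k-\tau_l)b_k,$$
so (4) is the inequality $\langle a_l-a_k,y\rangle\ge0$ divided by $\sigma_l$. ∎

We shall use two known results.

**Lemma 2** (Xu [21]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+o(\alpha_n)$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Then $s_n\to0$.*

**Lemma 3** (Kirszbraun, Valentine [19]). *A Lipschitz map from a subset of $H$ into $H$ extends to all of $H$ with the same Lipschitz constant.*

The next lemma records that the comparison used in the proof of [5, Theorem 9] is uniform in the data.

**Lemma 4.** *There is a sequence $\Delta_n\to0$, depending only on the parameters, such that $\|v_n-z_n\|\le\Delta_n$ for all admissible data.*

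*Proof.* Since $\|b_n\|\le2$ and $\|z_n-u\|\le1$, inequality (4) gives
$$\|z_{n+1}-z_n\|\le g_n:=2t_{n+1}\theta_{n,n+1}+\frac{\sigma_n}{\sigma_{n+1}}-1.$$
Also $\|v_{n+1}-z_n\|\le(1-\alpha_n)\|v_n-z_n\|$. We may therefore take $\Delta_1=2$ and $\Delta_{n+1}=(1-\alpha_n)\Delta_n+g_n$. By (C3) and (C4), $g_n=o(\alpha_n)$, and Lemma 2 applies. ∎

We now prepare the upper bounds. For an interval of indices $E=[k,l]$, put $\theta(E)=\theta_{kl}$, and call $E$ a *block* if $\theta(E)\le1$. Intervals $E_1,\dots,E_q$ are *successive* if $\max E_i\le\min E_{i+1}$ for all $i<q$. Successive subintervals of a block satisfy $\prod_i(1+\theta(E_i))\le2$, and hence
$$\sum_i\theta(E_i)\le1. \tag{5}$$
When a block is fixed, $t$ denotes the value of $t_n$ at its first index, and
$$\eta=\frac{2L}{t},\qquad M(k,l)=\langle b_k,z_l\rangle .$$
By Lemma 1, $|M(k,l)|\le t^{-1/2}$ and $0\le M(k,k)\le1/(4t)$ on the block.

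**Lemma 5.** *For indices $k,l$ in a block,*
$$M(k,l)\ge\frac{\|z_l-z_k\|^2}{Lt\,\theta_{kl}}-\eta\qquad(k<l), \tag{6}$$
$$M(l,k)\le\eta\qquad(k\le l), \tag{7}$$
$$|M(k,l)+M(l,k)|\le\theta_{kl}|M(k,l)|+\eta\qquad(k\le l). \tag{8}$$

*Proof.* The case $k=l$ is immediate. Let $k<l$, $\theta=\theta_{kl}$ and $y=z_l-z_k$. By (C5), $t\le t_l\le Lt$ and $\sigma_k/\sigma_l\le(1+\theta)^{K+1}\le1+L\theta$. Since $\|y\|,\|z_k-u\|\le1$, we obtain from (4)
$$\frac{\|y\|^2}{Lt}+\langle b_l-b_k,y\rangle\le\theta\Big(\langle b_k,y\rangle+\frac Lt\Big). \tag{9}$$
Both terms on the left are nonnegative, and $\langle b_k,y\rangle\le M(k,l)$. This proves (6). It also shows that $\langle b_l,y\rangle\ge\langle b_k,y\rangle\ge-L/t$, so that $M(l,k)=M(l,l)-\langle b_l,y\rangle\le\eta$. Lastly,
$$M(k,l)+M(l,k)=M(k,k)+M(l,l)-\langle b_l-b_k,y\rangle .$$
By (9), this number lies between $-\theta|M(k,l)|-L/t$ and $1/(2t)$. ∎

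**Lemma 6.** *Let $2\le d<\infty$ and $\mu>0$. Suppose that $x_i,y_i\in\mathbb R^d$, $1\le i\le m$, satisfy $\|x_i\|\|y_j\|\le W$ for all $i,j$, and*
$$\langle x_i,y_i\rangle\ge\mu,\qquad\langle x_i,y_j\rangle\le\mu/4\quad(j<i).$$
*Then $m\le C_d(W/\mu)^{d-1}$, where $C_d$ depends only on $d$.*

*Proof.* After rescaling we may assume that $W=1$ and $\|x_i\|,\|y_i\|\le1$. Group the indices according to the integer $r\ge0$ for which $2^{-r-1}<\|y_i\|\le2^{-r}$. A nonempty group has $2^r\mu\le1$. If $j<i$ belong to the same group, then
$$\Big\langle x_i,\frac{y_i}{\|y_i\|}-\frac{y_j}{\|y_j\|}\Big\rangle\ge2^r\mu-2^{r-1}\mu=2^{r-1}\mu .$$
The normalized vectors of this group therefore form a $2^{r-1}\mu$-separated subset of the unit sphere. Their number is at most a constant, depending on $d$, times $(2^r\mu)^{1-d}$. Summing over $r$ completes the proof. ∎

When $d$ is odd, (8) allows us to save one dimension. For a subinterval $E$ of a block, put $W(E)=\max_{k,l\in E}|M(k,l)|$.

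**Lemma 7.** *Let $d\ge3$ be odd. There is a constant $C_d'$ such that, for every subinterval $E$ of a block and all successive subintervals $E_1,\dots,E_q$ of $E$,*
$$\min_iW(E_i)\le C_d'\Big[\big(q^{-1/(d-2)}+\theta(E)\big)W(E)+\eta\Big].$$

*Proof.* Put $w=\min_iW(E_i)$ and $\eta'=\theta(E)W(E)+\eta$. We may assume that $w\ge32d^2\eta'$. For $k<l$, (6) and (8) give $M(k,l)\ge-\eta$ and $|M(l,k)|\le2|M(k,l)|+\eta$. Since $w>3\eta$, each $E_i$ contains indices $k_i<l_i$ with
$$M(k_i,l_i)\ge(w-\eta)/2\ge w/3.$$

Among the vectors $z_k$, $k\in E$, choose a basis $z_{j_1},\dots,z_{j_r}$ of their span that has maximal volume. Then $r\le d$, and Cramer's rule gives $z_k=\sum_ac_{ka}z_{j_a}$ with $|c_{ka}|\le1$. Let $c_k=(c_{ka})_a$, and define a skew-symmetric matrix $S$ by
$$S_{ab}=\tfrac12\big(M(j_a,j_b)-M(j_b,j_a)\big).$$
In the identity $M(k,l)=\sum_bc_{lb}M(k,j_b)$, replace $M(k,j_b)$ by $-M(j_b,k)=-\sum_ac_{ka}M(j_b,j_a)$. Then replace $-M(j_b,j_a)$ by $S_{ab}$. By (8), the two errors are at most $d\eta'$ and $d^2\eta'/2$. Hence
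$$|M(k,l)-c_k^{\mathsf T}Sc_l|\le d^2\eta'\qquad(k,l\in E). \tag{10}$$

The rank of $S$ is even, and so it is at most $d-1$. Let $\Pi$ be the orthogonal projection onto the range of $S^{\mathsf T}$, and put $x_i=S^{\mathsf T}c_{k_i}$ and $y_i=\Pi c_{l_i}$. These vectors lie in a space of dimension at most $d-1$, and $\|x_i\|\|y_j\|\le d^2W(E)$. By (10) and (7),
$$\langle x_i,y_i\rangle\ge\frac w3-d^2\eta'\ge\frac w4,\qquad\langle x_i,y_j\rangle\le\eta+d^2\eta'\le\frac w{16}\quad(j<i).$$
Lemma 6 gives $q\le C_{d-1}(4d^2W(E)/w)^{d-2}$, and the assertion follows. ∎

We turn to the tools for the lower bounds. Regard $\mathbb C^s$ as a real Hilbert space, and put
$$\omega(\xi,\xi')=\langle i\xi,\xi'\rangle=\operatorname{Im}\sum_j\overline{\xi^{(j)}}\,\xi'^{(j)}.$$
For $s\ge0$, let
$$Q_s=\{(\xi,h)\in\mathbb C^s\times\mathbb R:\ \|\xi\|\le\tfrac12,\ |h|\le1\},\qquad\Omega\big((\xi,h),(\xi',h')\big)=h'-h+\omega(\xi,\xi').$$
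For $0<\mu\le1$, a *$\mu$-chain of length $m$* is a sequence $x_1,\dots,x_m\in Q_s$ such that
$$\Omega(x_k,x_l)\ge\frac{\mu}{l-k}\qquad(k<l).$$
The next lemma uses a chain to make the iterates pass close to prescribed points of the segment joining the solution to the anchor, in any prescribed order.

**Lemma 8.** *For each $\delta\in(0,1/8]$ there is $N_\delta$ with the following property. Let $N\ge N_\delta$, and suppose that $Q_s$ contains a $\mu$-chain of length*
$$m\le\frac{\delta^5}{25L}\,\mu\sqrt{t_N}. \tag{11}$$
*Let $\rho_1,\dots,\rho_m\in[\delta,1-\delta]$, $H=\mathbb C^{s+1}$ and $u=v_1=(1,0,\dots,0)$. Then there are a Lipschitz, strongly monotone map $A:H\to H$ with $A0=0$, a linear contraction $T$, and indices $n_1<\dots<n_m\le N$ such that*
$$\tau_{n_k}\le2\tau_N,\qquad\Delta_{n_k}\le\delta^2,\qquad\|z_{n_k}-\rho_ku\|\le\delta\rho_k. \tag{12}$$
*In particular, $\|v_{n_k}-\rho_ku\|\le2\delta\rho_k$.*

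*Proof.* The least $n$ with $\tau_n\le2\tau_N$ tends to infinity with $N$. By (C4) and Lemma 4, we can choose $N_\delta$ so that for $N\ge N_\delta$ we have $\sqrt{t_N}\ge2L$, and every $n$ with $\tau_n\le2\tau_N$ satisfies
$$n\ge2,\qquad\Delta_n\le\delta^2,\qquad t_n\theta_{n-1,n}\le1 .$$

Let $n_k$ be the first index with $\tau_{n_k}\le(2-k/m)\tau_N$. Then $n_k\le N$, and (C5) gives $\sigma_{n_k}\le L\sigma_N$. Since $m\le\sqrt{t_N}$,
$$\tau_{n_k-1}-\tau_{n_k}\le\frac{\tau_{n_k}}{t_{n_k}}=\sigma_{n_k}\le\frac{L\tau_N}{t_N}\le\frac{\tau_N}{2m}.$$
Thus $\tau_{n_k}$ lies within $\tau_N/(2m)$ below $(2-k/m)\tau_N$, and consequently
$$\tau_{n_k}-\tau_{n_l}\ge\frac{(l-k)\tau_N}{2m}\qquad(k<l). \tag{13}$$

Write the chain as $x_k=(\xi_k,h_k)$, and set
$$\zeta_k=(1+i\delta^2h_k,\ \delta\xi_k),\qquad w_k=\rho_k\zeta_k .$$
Then $\langle u,\zeta_k\rangle=1$, $\|\zeta_k-u\|\le\delta$, $\|\zeta_k\|^2\le1+\delta^2$ and $\|w_k\|\le1$. Moreover,
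$$\omega(w_k,w_l)=\rho_k\rho_l\delta^2\,\Omega(x_k,x_l)\ge\frac{\delta^4\mu}{l-k}\qquad(k<l). \tag{14}$$

Let $\phi=\delta/\sqrt{t_N}$, and let $T$ be multiplication by $1-\phi^2-i\phi$. This number has squared modulus $1-\phi^2+\phi^4<1$. By (2), we shall have $z_{n_k}=w_k$ provided that $Aw_k=y_k$, where
$$y_k=\sigma_{n_k}f_k-\tau_{n_k}\phi\,iw_k,\qquad f_k=u-(1+t_{n_k}\phi^2)w_k .$$

We check that these values, together with $w_0=y_0=0$, are strictly monotone. Since $t_{n_k}\phi^2\le\delta^2$, we have $\|f_k\|\le3$ and
$$\langle y_k,w_k\rangle\ge\sigma_{n_k}\rho_k\big(1-(1-\delta)(1+\delta^2)^2\big)>0\qquad(k\ge1).$$
For $1\le k<l$, (13), (14) and (11) give
$$\begin{aligned}
\langle y_k-y_l,w_k-w_l\rangle&=(\tau_{n_k}-\tau_{n_l})\,\phi\,\omega(w_k,w_l)+\langle\sigma_{n_k}f_k-\sigma_{n_l}f_l,\,w_k-w_l\rangle\\
&\ge\sigma_N\Big(\frac{\delta^5\mu\sqrt{t_N}}{2m}-12L\Big)>0 .
\end{aligned}$$

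In particular, $w_0,\dots,w_m$ are distinct. For small $\nu>0$, the map $w_k\mapsto w_k-\nu y_k$ has Lipschitz constant less than one on this finite set. Extend it by Lemma 3 to a contraction $S$ of $H$, and put $A=(I-S)/\nu$. Then $A$ is Lipschitz and strongly monotone, hence maximal monotone. It satisfies $Aw_k=y_k$ and $A^{-1}(0)=\{0\}=F(T)$. This proves (12). The last assertion follows from Lemma 4, because $\delta^2\le\delta\rho_k$. ∎

We conclude this section with a way of producing arbitrarily long chains without increasing the dimension. The maps in its proof are dilations of the Heisenberg group followed by left translations.

**Lemma 9.** *Let $q\ge2$ and $0<r\le1/4$. Let $X_k=(\xi_k,h_k)\in Q_s$, $1\le k\le q$, satisfy $\|\xi_k\|\le1/4$, $|h_k|\le0.9$ and*
$$\Omega(X_k,X_l)-r\|\xi_k-\xi_l\|>\tfrac94r^2\qquad(k<l). \tag{15}$$
*Then there is $c_0\in(0,1]$ such that $Q_s$ contains a $c_0r^{2j}$-chain of length $q^j$ for every $j\ge1$.*

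*Proof.* Define
$$\psi_k(\xi,h)=\big(\xi_k+r\xi,\ h_k+r^2h-r\omega(\xi_k,\xi)\big).$$
Each $\psi_k$ maps $Q_s$ into itself, because $\frac14+\frac r2\le\frac12$ and $0.9+r^2+\frac r8\le1$. For $x=(\xi,h)$ and $x'=(\xi',h')$, expansion gives
$$\Omega(\psi_kx,\psi_lx')=\Omega(X_k,X_l)+r^2\,\Omega(x,x')+r\,\omega(\xi_k-\xi_l,\xi+\xi').$$
If $k=l$, the right side equals $r^2\Omega(x,x')$. If $k<l$ and $x,x'\in Q_s$, then $|\Omega(x,x')|\le9/4$ and $\|\xi+\xi'\|\le1$. By (15), the right side is then at least some constant $c_0\in(0,1]$.

Order the points $\psi_{k_1}\circ\dots\circ\psi_{k_j}(0,0)$ lexicographically by the words $(k_1,\dots,k_j)$. If two words first differ in position $a$, then the value of $\Omega$ on the corresponding ordered pair is at least $c_0r^{2(a-1)}\ge c_0r^{2j}$. ∎

## 3. Main results

In this section $c$ and $C$ denote positive constants. They may depend on the parameter sequences, on $\varepsilon$ and on $d$, but not on $N$ or on the data.

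**Theorem 10.** *Assume (C0) and (C3)–(C5), and let $0<\varepsilon\le1/3$. For all sufficiently large $N$:*

(i) $R_d(\varepsilon,N)\ge c\,t_N^{1/4}$ *if $d\ge2$;*

(ii) $R_d(\varepsilon,N)\ge c\,t_N^{4/15}$ *if $d\ge4$;*

(iii) $R_d(\varepsilon,N)\ge c\,t_N^{1/2-C_0d^{-1/3}\log d}$ *if $2\le d<\infty$, where $C_0$ is an absolute constant;*

(iv) $R_\infty(\varepsilon,N)\ge c\,t_N^{1/2}$.

*These bounds are realized by data, depending on $N$, in which $A$ is Lipschitz and strongly monotone and $T$ is a linear contraction.*

*Proof.* Apply Lemma 8 with $\delta=\varepsilon/3$, taking $\rho_k=\delta$ for odd $k$ and $\rho_k=1-\delta$ for even $k$. Then $\|v_{n_k}\|\le\varepsilon$ for odd $k$, and $\|v_{n_k}-u\|\le\varepsilon$ for even $k$. The example extends to any larger space by setting $A=I$ and $T=0$ on the orthogonal complement. Hence, for large $N$,
$$R_d(\varepsilon,N)\ge\lfloor m/2\rfloor \tag{16}$$
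whenever $2s+2\le d$ and $Q_s$ contains a $\mu$-chain of length $m$ satisfying (11).

For the chains of Lemma 9, condition (11) takes the form $(q/r^2)^j\le c\sqrt{t_N}$. Choosing the largest such $j$, we obtain
$$R_d(\varepsilon,N)\ge c\,t_N^{\kappa},\qquad\kappa=\frac{\log q}{2\log(q/r^2)}. \tag{17}$$

(i) In $Q_0=[-1,1]$, the points $h_k=k/m$ form a $(1/m)$-chain. Condition (11) becomes $m^2\le c\sqrt{t_N}$, and (16) applies.

(ii) Take $s=1$, $q=1000$, $r=1/20$, and the following points on a helix:
$$h_k=-0.9+0.0018\,k,\qquad\xi_k=\tfrac14e^{48ih_k}.$$
For $k<l$, put $x=48(h_l-h_k)\ge0.0864$. Then
$$48\,\Omega(X_k,X_l)=x+3\sin x,\qquad48\,r\|\xi_k-\xi_l\|\le\min\{0.6x,\ 1.2\}.$$
So (15) follows from
$$x+3\sin x-\min\{0.6x,\ 1.2\}>0.27\qquad(x\ge0.0864).$$
On $[0.0864,\pi]$, the function $0.4x+3\sin x$ is concave and exceeds $0.29$ at both endpoints. On $[\pi,\infty)$, the minimum of $x+3\sin x$ is $\pi+\arccos\frac13-2\sqrt2>1.54$. This proves the inequality. In (17) we get
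$$\kappa=\frac{\log1000}{2\log400000}>\frac4{15}.$$

(iii) Let $q\ge2$, $\Lambda=1+\log(\pi q)$ and $\nu=1/(2\pi\Lambda)$. Let $Y$ be a random variable with density $\Lambda^{-1}\min\{q,1/y\}$ on $(0,\pi)$. For an integer $1\le x<q$, integration by parts gives
$$\Lambda\,\mathbb E\sin(xY)=\frac{1-\cos\pi x}{\pi x}+\int_{x/q}^{\pi x}\frac{1-\cos y}{y^2}\,dy\ge\int_{\pi/2}^{\pi}\frac{dy}{y^2}=\frac1\pi .$$
Thus $\mathbb E\sin(xY)\ge2\nu$. By Hoeffding's inequality [13], the average of $s$ independent variables with values in $[-1,1]$ falls more than $\nu$ below its mean with probability at most $e^{-s\nu^2/2}$. If $s\ge2\nu^{-2}\log q$, a union bound over the $q-1$ values of $x$ therefore yields numbers $y_1,\dots,y_s$ with
$$\frac1s\sum_{a=1}^s\sin(xy_a)\ge\nu\qquad(x=1,\dots,q-1).$$
Put
$$\xi_k=\frac1{4\sqrt s}\big(e^{iky_1},\dots,e^{iky_s}\big),\qquad h_k=0,\qquad r=\frac\nu{16}.$$
For $k<l$ we have $\Omega(X_k,X_l)\ge r$. The left side of (15) is thus at least $r/2$, which exceeds $\frac94r^2$. So (17) holds, and its exponent satisfies
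$$\kappa\ge\frac12-\frac{\log(1/r)}{\log q}.$$

For large $d$, take $s=\lfloor d/2\rfloor-1$ and $q=\lfloor\exp(d^{1/3}/6)\rfloor$. The requirement $s\ge8\pi^2\Lambda^2\log q$ is met because $8\pi^2/216<1/2$. Also $\log(1/r)=O(\log d)$. This proves (iii) for large $d$. The finitely many remaining dimensions are covered by (i) after increasing $C_0$.

(iv) We use the classical integral representation of the Hilbert matrix. In the complex space $L^2$ of the probability measure $(2\pi-y)\,dy/(2\pi^2)$ on $(0,2\pi)$, let $\xi_k(y)=\frac12e^{iky}$. For $k<l$,
$$\omega(\xi_k,\xi_l)=\frac1{8\pi^2}\int_0^{2\pi}(2\pi-y)\sin\big((l-k)y\big)\,dy=\frac1{4\pi(l-k)} .$$
Identify the complex span of $\xi_1,\dots,\xi_m$ with $\mathbb C^m$. The points $(\xi_k,0)$ then form a $\frac1{4\pi}$-chain in $Q_m$. Condition (11) becomes $m\le c\sqrt{t_N}$, and (16) applies. ∎

**Theorem 11.** *Assume (C0) and (C3)–(C5), and let $\varepsilon>0$. For all $N$:*

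(i) $\Phi_d(\varepsilon,N)\le C\,t_N^{1/2}$ *for every $d\le\infty$;*

(ii) $\Phi_d(\varepsilon,N)\le C\,t_N^{1/2-1/(2d)}$ *if $2\le d<\infty$;*

(iii) $\Phi_d(\varepsilon,N)\le C_\kappa\,t_N^{\kappa}$ *for every $\kappa>\frac12-\frac1{2(d-1)}$, if $d\ge3$ is odd.*

*Proof.* Choose $n_0$ such that $\Delta_n\le\varepsilon/4$ for $n\ge n_0$. All but at most $n_0$ of the $\varepsilon$-fluctuations of $(v_n)$ are $\varepsilon/2$-fluctuations of $(z_n)$. Since $\varepsilon$ is arbitrary, it suffices to prove the bounds for $(z_n)$.

We next reduce to a single block. Let $\kappa>0$ be the exponent in question, and suppose that each block contains at most $Ct^\kappa$ fluctuations. Divide $[1,N]$ into the blocks
$$\{n\le N:\ 2^j\le\tau_n/\tau_N<2^{j+1}\},\qquad j\ge0 .$$
By (C5), $t_1\le t_n\le2^{-j/K}t_N$ on the $j$th block. At most one fluctuation starts in a given nonempty block and ends outside it. Since $t\ge t_1$, this one can be absorbed into the bound $Ct^\kappa$. Summing a geometric series gives $Ct_N^\kappa$ in total.

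Suppose, then, that $(z_n)$ has $m$ $\varepsilon$-fluctuations $[k_i,l_i]$ in one block, and put
$$\mu=\frac{\varepsilon^2m}{4Lt}.$$
Because $t\ge t_1$, we may assume that $m$ exceeds any given constant. In particular, we may assume that $\eta/\mu=8L^2/(\varepsilon^2m)$ is at most $1/4$. By (5), at least $m/2$ of the fluctuations satisfy $\theta_{k_il_i}\le2/m$. Call these *short*. By (6), every short fluctuation satisfies
$$M(k_i,l_i)\ge2\mu-\eta\ge\mu. \tag{18}$$

(i) From (18) we get $\mu\le t^{-1/2}$, that is, $m\le C\sqrt t$.

(ii) Apply Lemma 6 to the short fluctuations, with $x_i=b_{k_i}$, $y_i=z_{l_i}$ and $W=t^{-1/2}$. Its hypotheses follow from (18) and (7), since $l_j\le k_i$ for $j<i$. We obtain $m\le C(\sqrt t/m)^{d-1}$, and hence $m\le Ct^{(d-1)/(2d)}$.

(iii) Fix an integer $q$ so large that $2C_d'q^{-1/(d-2)}\le1/2$, and define $\nu>0$ by
$$q^{-\nu}=2C_d'\,q^{-1/(d-2)}.$$
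We may assume that $m\ge2q$ and $2C_d'\eta\le\mu/2$. Let $j\ge0$ be the largest integer with $q^{j+1}\le m/2$. Select $q^{j+1}$ short fluctuations and divide them into $q$ consecutive groups of equal size. By (5), one of these groups spans an interval $E$ with $\theta(E)\le1/q\le q^{-1/(d-2)}$.

Divide this group again into $q$ consecutive groups of equal size. By Lemma 7, one of them spans an interval $E'\subset E$ with
$$W(E')\le q^{-\nu}W(E)+C_d'\eta .$$
Since $\theta(E')\le\theta(E)$, this step can be repeated. After $j$ steps a single short fluctuation remains, and (18) gives
$$\mu\le q^{-\nu j}t^{-1/2}+2C_d'\eta\le q^{-\nu j}t^{-1/2}+\mu/2 .$$
As $q^j>m/(2q^2)$, it follows that $m^{1+\nu}\le C\sqrt t$, where $C$ depends also on $q$. When $q\to\infty$ we have $\nu\to1/(d-2)$, and so
$$\frac1{2(1+\nu)}\longrightarrow\frac12-\frac1{2(d-1)}.$$
A sufficiently large $q$ gives the assertion. ∎

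Combining the two theorems, we obtain the following.

**Corollary 12.** *Assume (C0) and (C3)–(C5), and fix $0<\varepsilon\le1/3$. Let $\underline\kappa_d$ and $\overline\kappa_d$ be the lower and upper limits of $\log\Phi_d(\varepsilon,N)/\log t_N$ as $N\to\infty$. Then*
$$\Phi_2(\varepsilon,N)\asymp t_N^{1/4},\qquad\Phi_3(\varepsilon,N)=t_N^{1/4+o(1)},\qquad\Phi_\infty(\varepsilon,N)\asymp t_N^{1/2}.$$
*Moreover, $\frac14<\underline\kappa_d\le\overline\kappa_d<\frac12$ for $4\le d<\infty$, and $\underline\kappa_d\to\frac12$ as $d\to\infty$. The same statements hold with $R_d$ in place of $\Phi_d$.*

**Example 13.** Let $\alpha_n=\frac12n^{-a}$, $\beta_n=n^b$ and $\gamma_n=\frac12n^{-g}$, where
$$b,g\ge0,\qquad b+g>0,\qquad g<a<\frac{1+g}2 .$$
Then $a<1$, and the left sides of (C3) and (C4) are $O(n^{-1})$ and $O(n^{a-g-1})$. Hence (C0) and (C3)–(C5) hold, with $t_N=N^{a-g}$. For $\alpha_n=\frac12n^{-2/5}$, $\beta_n=n$ and $\gamma_n=\frac12$, the largest number of returns to the starting point in $N$ steps is of order $N^{1/10}$ in the plane, and of order $N^{1/5}$ in $\ell^2$.

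**Remark 14.** Both the map $T$ and a second dimension are needed. If $T=I$, then (4) gives $\langle z_k-u,z_l-z_k\rangle\ge0$ for $k<l$. This yields Halpern's inequality
$$\|z_l-u\|^2\ge\|z_k-u\|^2+\|z_l-z_k\|^2 .$$
So $(z_n)$ has at most $\varepsilon^{-2}$ $\varepsilon$-fluctuations, in any dimension.

If $d=1$ and, say, $u\ge0$, then $z_n,a_n,b_n\ge0$ and $u-z_n=a_n/\sigma_n+t_nb_n$. If $z_l>z_k$ for some $k<l$, the left side would decrease from $k$ to $l$, while the right side would not. So $(z_n)$ is nonincreasing. In both cases, Lemma 4 bounds the number of fluctuations of $(v_n)$ independently of $N$ and of the admissible data.

The operators in Theorem 10 must depend on $N$, since each individual trajectory converges. Our last result shows that a single planar problem retains almost all of the growth $t_N^{1/4}$ when smaller fluctuations are also counted. For $1\le p<\infty$, let
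$$V_p(N)=\max\Big\{\sum_k\|v_{n_{k+1}}-v_{n_k}\|^p:\ n_1<n_2<\dots\le N\Big\}.$$

**Theorem 15.** *Assume (C0) and (C3)–(C5), and let $(\epsilon_N)$ be a positive sequence tending to zero. There are a maximal monotone operator $A$ and a nonexpansive map $T$ on $\mathbb R^2$, with $A^{-1}(0)=\{0\}\subset F(T)$, such that the iterates (1) with $u=v_1=(1,0)$ satisfy*
$$\limsup_{N\to\infty}\frac{V_p(N)}{\epsilon_N\,t_N^{1/4}}=\infty\qquad\text{for every }p\in[1,\infty).$$
*In particular, the choice $\epsilon_N=t_N^{-1/4}$ gives a trajectory of infinite $p$-variation for every finite $p\ge1$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. At stage $j\ge1$ we apply Lemma 8 with numbers $\delta_j$ and $N_j$ to be chosen. We use the chain from Theorem 10(i) of length
$$m_j=\Big\lfloor\big(\delta_j^5/(25L)\big)^{1/2}\,t_{N_j}^{1/4}\Big\rfloor,$$
and let $\rho_k$ alternate between $\delta_j$ and $3\delta_j$. This gives maps $A_j,T_j$ and a finite set $Z_j$ consisting of the points $z_{n_k}$. For $w\in Z_j$ we have $|T_jw|<|w|\le4\delta_j$. Once $\delta_j$ is given, we take $N_j>N_{j-1}$ so large that
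$$|A_jw|\le\delta_j\quad(w\in Z_j),\qquad(m_j-1)\,\delta_j^{\,j}\ge j\,\epsilon_{N_j}t_{N_j}^{1/4}. \tag{19}$$
The first requirement can be met by (2) and (12), and the second because $\epsilon_N\to0$.

Let $G_j=I-P_j$, where $P_j$ is the projection onto the disc $|x|\le\delta_j$. This map is monotone and nonexpansive. It vanishes on the disc, and $\langle G_jx,x\rangle>0$ outside the disc. We choose $\delta_j$ and $\nu_j\in(0,2^{-j})$ inductively, with $\delta_1=1/8$ and $\delta_j<\delta_{j-1}/4$, so that the following hold on $\{0\}\cup Z_1\cup\dots\cup Z_j$:

(a) the map given by $0\mapsto0$ and $w\mapsto A_iw-\sum_{l\le j}\nu_lG_lw$ for $w\in Z_i$ is strictly monotone;

(b) the map given by $0\mapsto0$ and $w\mapsto T_iw$ for $w\in Z_i$ strictly decreases distances.

Suppose that the earlier stages have been constructed, and first take $\nu_j=0$. The maps $G_l$ with $l<j$ vanish on $Z_j$. So (a) and (b) hold on $\{0\}\cup Z_j$, because $A_j$ is strongly monotone and $T_j$ is a contraction. Each of the finitely many earlier points satisfies strict inequalities with the origin. By (19), the points $w\in Z_j$ and their images $A_jw$, $T_jw$ all have modulus at most $4\delta_j$. Hence, if $\delta_j$ is small enough, those inequalities remain strict when the origin is replaced by a point of $Z_j$. Finally, (a) persists for all sufficiently small $\nu_j>0$. This completes the induction.

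The map $G=\sum_l\nu_lG_l$ is monotone and Lipschitz, and $\langle Gx,x\rangle>0$ for $x\ne0$. Letting $j\to\infty$ in (a), we see that
$$\{(0,0)\}\cup\{(w,A_iw-Gw):\ w\in Z_i,\ i\ge1\}$$
is a monotone set. Let $A_0$ be a maximal monotone extension of it. Then $A=A_0+G$ is maximal monotone, since $G$ is monotone, Lipschitz and everywhere defined. We have $0\in A0$. If $0\in Ax$, then monotonicity of $A_0$ gives $\langle Gx,x\rangle\le0$, so $x=0$. By (b) and Lemma 3, there is a nonexpansive map $T$ with $T0=0$ that agrees with $T_i$ on $Z_i$ for every $i$.

These data are admissible. Since $A_jw\in Aw$ and $T_jw=Tw$ on $Z_j$, characterization (2) shows that their implicit sequence passes through the points of $Z_j$ at the indices $n_k$ of stage $j$. By (12) and Lemma 4, $|v_{n_k}-\rho_k|\le2\delta_j\rho_k$. Therefore
$$|v_{n_{k+1}}-v_{n_k}|\ge2\delta_j-8\delta_j^2\ge\delta_j .$$
For $j\ge p$, (19) now gives $V_p(N_j)\ge(m_j-1)\delta_j^{\,p}\ge j\,\epsilon_{N_j}t_{N_j}^{1/4}$. ∎

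**Remark 16.** For $4\le d<\infty$ we have not determined the exponents, nor shown that $\underline\kappa_d=\overline\kappa_d$. We have also not removed the term $o(1)$ in dimension three, or optimized the dependence on $\varepsilon$. Condition (C5) excludes bounded $(t_n)$, as in [5, Example 10]. The upper bounds are proved for exact iterates only. The lower bounds apply to the inexact algorithm of [5] as well, since its error conditions allow zero errors.
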